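# Sharp Coverage of the Split-Sample Radius in Wasserstein Distributionally Robust Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust methods bound the cost of a policy by its worst case over a ball around the empirical distribution. Shen, Xu and Zavlanos calibrate this ball by splitting the data in two and using the transport cost between the parts as the radius. We determine how often the resulting ball contains the true distribution. Under their assumptions, the asymptotic coverage is at least $(2/\pi)\arctan 2\approx 70.5\%$, uniformly in the number of contexts and their geometry. This constant is attained. Taking the largest of four splits raises it to $96.1\%$. With an arbitrarily small inflation of the radius and a floor slightly above $1/n$, the same constants hold uniformly over all distributions on compact metric spaces, for every order $p$. For a fixed distribution on $\mathbb R^m$ with $q$ moments, the floor can always be dropped if and only if $1/p\ge 1/2+1/q$. Thus the quadratic cost is critical: the inflated rule works for every bounded distribution, and no finite moment can replace boundedness.

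## 1 Introduction

In an offline contextual bandit, a policy is assessed from logged contexts, actions and costs. The logged contexts can misrepresent future ones, both because the sample is finite and because the population changes. Distributionally robust optimization (DRO) guards against both effects by reporting the worst cost over an uncertainty set. Shen et al. (2024) developed this approach with Wasserstein balls, and Luong et al. (2026) obtained minimax learning rates for it.

The reported cost depends on the radius of the ball. Shen et al. observe that the Wasserstein distance between two parts of the training set is always finite, unlike the KL divergence. In their stroke-trial experiment they use this distance as the allowance for sampling error, without attaching a probability to it. We ask what confidence level the rule delivers.

Existing radii with coverage guarantees are of three kinds. The first uses worst-case convergence rates (Fournier and Guillin, 2015; Mohajerin Esfahani and Kuhn, 2018), and does not adapt to the distribution. The second uses the data together with a concentration inequality. Figueiredo et al. (2026) obtain finite-sample bounds from a partition and confidence intervals for its cells. Arlot et al. (2010) and Maillard and Saumard (2026) add deviation terms to resampled suprema of linear statistics, a class that includes $W_1$ but not $W_2$. The third uses a limit law for the distance between an empirical measure and its population. Such laws are available in special cases, including fixed discrete distributions (Sommerfeld and Munk, 2018; Tameling et al., 2019) and regular distributions on the line (del Barrio et al., 2005). Hallin et al. (2021) discuss the difficulty in higher dimensions. A separate literature chooses smaller radii that are not intended to cover the distribution (Blanchet et al., 2021).

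In this paper, we find the sharp coverage of the split-sample radius without requiring a limit law. To our knowledge, this gives the first asymptotically valid $W_2$ confidence balls around the empirical measure whose expected radius is within a universal constant of the expected error, for every compactly supported distribution on $\mathbb R^m$.

Several ideas come from earlier work. Comparing two half-samples is the maximum discrepancy method of Bartlett et al. (2002), and inference from a fixed number of resamples is the theme of Lam (2022). Our constant comes from the Gaussian S-inequality of Latała and Oleszkiewicz (1999). To reach a finite-dimensional problem, we adapt the argument by which De et al. (2024) sparsify Gaussian suprema; see also Nadimpalli (2026). The difficulty is that for $p>1$ the transport cost is not a function of the difference of its arguments, and it need not be close to its Gaussian analogue. We handle this by rescaling the Kantorovich potentials separately at each level of the cost.

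## 2 Problem definition and preliminaries

Let $(\mathcal X,d)$ be a metric space of contexts and fix $p\in[1,\infty)$. Define
$$D(Q,Q')=\inf_\sigma \mathbb E_{(x,y)\sim\sigma}\,d(x,y)^p,\qquad W=D^{1/p},$$
where $\sigma$ ranges over couplings of $Q$ and $Q'$. Shen et al. use $D$ with $p=2$. The function $D$ is jointly convex, and $W$ is a metric. We write $Qf=\int f\,dQ$.

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical measure $\hat P$. Throughout, $n$ is even. Fix $B\ge1$ and draw $B$ independent, uniformly random splits of the indices into equal halves, independently of the data. Denote the empirical measures of the halves by $\hat P_b^+$ and $\hat P_b^-$. We omit the subscript when $b=1$.

**Definition 2.1.** The *split-sample radius* is
$$\hat\epsilon=\max_{1\le b\le B}R_b,\qquad R_b=D(\hat P_b^+,\hat P_b^-).$$

The case $B=1$ is the rule of Shen et al. with equal parts. For independent standard normal variables $Z_0,\dots,Z_B$, set
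$$c_B(\theta)=\mathbb P\Big(\theta|Z_0|\le2\max_{1\le b\le B}|Z_b|\Big),\qquad c_B=c_B(1).$$
Then $c_1=(2/\pi)\arctan2$, and $c_B\to1$ as $B\to\infty$. The first values, rounded, are as follows.

| $B$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $c_B$ | 0.705 | 0.872 | 0.933 | 0.961 |
| $(1+c_B)/2$ | 0.852 | 0.936 | 0.967 | 0.980 |

The next lemma, proved in Appendix C.1, shows that the radius is never too large by more than a constant factor on average.

**Lemma 2.2.** There is a constant $C_p$, depending only on $p$, such that $\mathbb E\hat\epsilon\le C_pB\,\mathbb E D(\hat P,P)$ for every $n$ and every $P$ with a finite $p$th moment.

## 3 The split-sample radius for policy evaluation and learning

We begin with finitely many contexts. The space, its metric and $P$ may all depend on $n$.

**Assumption 3.1.** We have $2\le|\mathcal X|<\infty$, and $\mu=\min_xP(x)$ satisfies $n\mu/\log|\mathcal X|\to\infty$.

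The sample size condition in the theorems of Shen et al. implies this assumption as $n\to\infty$. Indeed, it gives $n\mu^2\ge2\log|\mathcal X|$, and hence
$$\frac{n\mu}{\log|\mathcal X|}\ge\max\Big\{2|\mathcal X|,\sqrt{2n/\log|\mathcal X|}\Big\}.$$

**Theorem 3.2.** Under Assumption 3.1,
$$\liminf_{n\to\infty}\mathbb P\big(D(\hat P,P)\le\hat\epsilon\big)\ge c_B .$$
If $|\mathcal X|=2$, the probability converges to $c_B$.

Appendix A contains the proof. The factor $2$ in $c_B$ appears because the difference between two half-sample means has twice the standard deviation of the full-sample mean. The theorem says that no geometry is worse than two points. For a fixed $P$, one could combine the S-inequality with the delta method of Sommerfeld and Munk (2018). That argument is not uniform in the support, which matters when the number of contexts grows with $n$.

For a function $l$ on $\mathcal X$, let $\hat V_\epsilon(l)=\sup\{Ql:D(\hat P,Q)\le\epsilon\}$. If $l(x)$ is the cost of a policy at context $x$, this is its empirical robust value.

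**Corollary 3.3.** Let Assumption 3.1 hold.

1. With probability at least $c_B-o(1)$, simultaneously for all $l$ and all $\epsilon_x\ge0$,
$$\sup_{Q:\,D(P,Q)\le\epsilon_x}Ql\le\hat V_\epsilon(l),\qquad\text{where }\epsilon=(\epsilon_x^{1/p}+\hat\epsilon^{1/p})^p .$$
2. For any deterministic sequence $l=l_n$, we have $Pl\le\hat V_{\hat\epsilon}(l)$ with probability at least $(1+c_B)/2-o(1)$.

Both constants are attained with two contexts.

Part 1 covers learned policies and distribution shifts, while part 2 covers a policy fixed in advance. Both concern the sampling of contexts. Replacing $l$ by an estimate $\hat l$ changes $\hat V_\epsilon$ by at most $\|\hat l-l\|_\infty$.

## 4 The split-sample radius for general context distributions

Assumption 3.1 excludes rare and continuous contexts. Two small corrections remove it.

**Theorem 4.1.** Let $\delta,\Delta>0$ and $s_n\to\infty$. Then
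$$\liminf_{n\to\infty}\ \inf_{\mathcal X,P}\ \mathbb P\Big(D(\hat P,P)\le(1+\delta)\max\Big\{\hat\epsilon,\frac{s_n\Delta^p}{n}\Big\}\Big)\ge c_B,$$
where the infimum is over all compact metric spaces of diameter at most $\Delta$ and all laws on them.

For comparison, Jensen's and McDiarmid's inequalities justify the radius $R_1+C\Delta^p/\sqrt n$. For $p=2$ and the uniform law on a cube of dimension at most three, this added term dominates the error being estimated. Theorem 4.1 reduces $n^{-1/2}$ to any order above $n^{-1}$.

**Proposition 4.2.** Neither correction can be omitted from Theorem 4.1. Without the floor, the left side is $0$. With $\delta=0$, $p=2$ and $s_n=o(n)$, it is at most $1/2$ for every $B$.

The floor requires a known diameter. For a fixed distribution, we can say exactly which moment assumptions make it unnecessary.

**Theorem 4.3.** Let $1\le p<\infty$ and $p\le q\le\infty$.

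1. Suppose $1/p\ge1/2+1/q$. For every law $P$ on $\mathbb R^m$ with $|X|\in L^q(P)$ and every $\delta>0$,
$$\liminf_{n\to\infty}\mathbb P\big(D(\hat P,P)\le(1+\delta)\hat\epsilon\big)\ge c_B .$$
2. Suppose $1/p<1/2+1/q$. There is a law $P$ on $\mathbb R$ with $|X|\in L^q(P)$ such that, for every $B$ and every $t<\infty$,
$$\liminf_{n\to\infty}\mathbb P\big(D(\hat P,P)\le t\hat\epsilon\big)=0 .$$

These results are proved in Appendix B. Two-point laws show that $c_B$ cannot be improved as $\delta\to0$. For bounded contexts, four splits and a one percent inflation therefore give an asymptotic $96\%$ confidence ball whenever $p\le2$. For $p>2$, no fixed number of splits and no fixed inflation guarantee any positive level, even on an interval.

## 5 Conclusion

The split-sample radius has a universal confidence level, whose worst case is a distribution on two contexts. The quadratic cost is the largest order for which a radius proportional to it works for every bounded distribution. Our guarantees are asymptotic, and we give no rate for the convergence of the coverage. We also leave open whether Theorem 4.3(1) holds with $\delta=0$.

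# Appendix

## A Proofs for Policy Evaluation and Learning

### A.1 A general coverage bound

Here $\mathcal X$ is compact with diameter at most $\Delta$, and $\mathcal X,\Delta,P$ may depend on $n$. A function is *centered* if its $P$-mean is zero, and $\|\cdot\|_2$ is the norm of $L^2(P)$. Let $\mathcal L$ be the set of centered functions that are bounded by $\Delta^p$ and are $p\Delta^{p-1}$-Lipschitz.

Call a sequence of centered maps $\mathbf u=\mathbf u_n:\mathcal X\to\mathbb R^J$, with $J$ fixed, *regular* if $\|\mathbf u\|_\infty=o(n)$ and $n^{-1}P(\mathbf u\mathbf u^\top)$ converges to some $\Sigma$. Put
$$G_0=\hat P\mathbf u,\qquad G_b=\tfrac12(\hat P_b^+-\hat P_b^-)\mathbf u\quad(1\le b\le B).$$
Each $G_b$ equals $n^{-1}\sum_i\varepsilon_{bi}\mathbf u(X_i)$ for a sign vector $\varepsilon_b$, with $\varepsilon_0\equiv1$. For $b\ne b'$, we have $n^{-1}\langle\varepsilon_b,\varepsilon_{b'}\rangle\to0$ in probability. Lindeberg's theorem, applied conditionally on the splits, gives
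$$(G_0,\dots,G_B)\Rightarrow(\Gamma_0,\dots,\Gamma_B),\qquad \Gamma_b\text{ i.i.d. }\mathcal N(0,\Sigma).\tag{A.1}$$

A *box* is a set $\{z:|z_j|\le k_j\text{ for all }j\}$ with every $k_j\neq0$. It may be empty. Its boundary is null under every centered Gaussian law.

The following lemma shows that, at a given level of the cost, one box controls both the split-sample cost and the true error. We prove it in Appendix C.3.

**Lemma A.1.** Suppose that $\theta=1$, or that $1<\theta<\sqrt2$ and Assumption 3.1 holds. Let $\rho=\rho_n>0$ satisfy $\liminf\mathbb P(R_1\le A\rho)>0$ for a constant $A\ge1$, and
$$\omega_n(\rho):=\sup_{u\in\mathcal L}\frac{\|u\|_\infty}{n\rho+\sqrt n\|u\|_2}\to0.\tag{A.2}$$
Fix $\delta,\tau\in(0,1)$. Every subsequence has a further subsequence with a regular $\mathbf u$ and a fixed box $K$ such that, with probability at least $1-\tau$,
$$R_b\le\rho\ \Longrightarrow\ 2G_b\in K\ \Longrightarrow\ R_b<(1+\delta)\rho\qquad(1\le b\le B),$$
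$$\theta G_0\in K\ \Longrightarrow\ \theta D(\hat P,P)\le(1+\delta)\rho .$$

We also use the S-inequality (Latała and Oleszkiewicz, 1999). Let $\Psi(t)=\mathbb P(|Z_0|\le t)$. For every centered Gaussian measure $\gamma$, closed symmetric convex set $K$ and $t\ge1$,
$$\gamma(tK)\ge\Psi\big(t\,\Psi^{-1}(\gamma(K))\big).\tag{A.3}$$

**Proposition A.2.** Let $\theta$ be as in Lemma A.1 and let $e_n\ge0$ be deterministic. Suppose that, for each $\alpha\in(0,1)$, the lower $\alpha$-quantile of $\max\{R_1,e_n\}$ is eventually positive and satisfies (A.2). For $\delta\in(0,1)$, define
$$F_n=\big\{\theta D(\hat P,P)>(1+\delta)^2\max\{\hat\epsilon,e_n\}\big\}.$$
Then $\limsup\mathbb P(F_n)\le1-c_B(\theta)$. If $u^*$ is deterministic and centered, with $\|u^*\|_2=\sqrt n$ and $\|u^*\|_\infty=o(n)$, then also
$$\limsup\mathbb P(F_n,\ \hat Pu^*<0)\le\tfrac12\big(1-c_B(\theta)\big).$$

*Proof.* Pass to a subsequence attaining the limit superior in question. Fix an integer $I\ge2$ and $\tau\in(0,1)$. For $1\le i<I$, let $\rho_i$ be the lower $i/I$-quantile, so that
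$$\mathbb P(\max\{R_1,e_n\}<\rho_i)\le i/I\le\mathbb P(R_1\le\rho_i).$$
Put $\rho_i'=\rho_i/(1+\delta)$. Apply Lemma A.1 at the levels $\rho_i$ and $\rho_i'$, obtaining boxes $K_i$ and $L_i$ respectively. Concatenate the corresponding maps, and view each box as a constraint on its own coordinates. Along a further subsequence the concatenation is regular, and for each $i$ the inequality $e_n>\rho_i'$ either always holds or never holds. If it always holds, replace $L_i$ by the empty set.

Outside an event of probability $2I\tau$, we then have, for all $i$ and $1\le b\le B$,
$$2G_b\notin L_i\Rightarrow\max\{\hat\epsilon,e_n\}>\rho_i',\qquad \theta G_0\in K_i\Rightarrow\theta D(\hat P,P)\le(1+\delta)^2\rho_i'.\tag{A.4}$$
The quantile inequalities, Lemma A.1 and (A.1) give
$$\mathbb P(2\Gamma_1\in K_i)\ge i/I-\tau,\qquad\mathbb P(2\Gamma_1\in L_i)\le i/I+\tau .$$
For the second bound, note that a nonempty $L_i$ requires $e_n\le\rho_i'<\rho_i$. Set $H(x)=\Psi(2\Psi^{-1}(x)/\theta)$ on $[0,1]$, and $H(x)=0$ for $x<0$. By (A.3),
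$$\mathbb P(\theta\Gamma_0\in K_i)\ge H(i/I-\tau).$$

Let $\iota_n$ be the largest $i$ such that $2G_b\notin L_i$ for some $b\ge1$. If there is none, set $\iota_n=0$, and let $K_0=\emptyset$. By (A.4), outside the exceptional event, $\theta G_0\in K_{\iota_n}$ excludes $F_n$.

Define $\iota$ in the same way from $\Gamma_1,\dots,\Gamma_B$. It is independent of $\Gamma_0$, and $\mathbb P(\iota\ge i)\ge1-(i/I+\tau)^B$. Since all boundaries are null, $\mathbb P(\theta G_0\in K_{\iota_n})$ converges to
$$\mathbb P(\theta\Gamma_0\in K_\iota)\ge\mathbb EH\big(\tfrac\iota I-\tau\big)\ge\sum_{i=1}^{I-1}\Big[H\big(\tfrac iI-\tau\big)-H\big(\tfrac{i-1}I-\tau\big)\Big]\Big[1-\big(\tfrac iI+\tau\big)^B\Big].$$
Let $\tau\to0$ and then $I\to\infty$. The sum tends to
$$\int_0^1(1-x^B)\,dH(x)=\int_0^1H(x)\,d(x^B)=\mathbb EH\Big(\max_{1\le b\le B}\Psi(|Z_b|)\Big)=c_B(\theta).$$
This proves the first claim.

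For the second, include $u^*$ as an extra coordinate of the concatenation. Its limit $\Gamma_0^*$ is standard normal. The reflection $\Gamma_0\mapsto-\Gamma_0$ preserves the event $\{\theta\Gamma_0\notin K_\iota\}$, so exactly half of that event's probability lies in $\{\Gamma_0^*<0\}$. ∎

### A.2 Proof of Theorem 3.2 and Corollary 3.3

Take $e_n=0$. Every function satisfies $\|u\|_\infty\le\|u\|_2/\sqrt\mu$. Hence $\omega_n(\rho)\le(n\mu)^{-1/2}\to0$ for all positive $\rho$. For the same reason,
$$u^*=\sqrt n\,(l-Pl)/\|l-Pl\|_2$$
is regular for every sequence of nonconstant $l$. The event $R_1=0$ forces $(\hat P^+-\hat P^-)u^*=0$, so its probability vanishes by (A.1). The quantiles are therefore eventually positive.

Apply Proposition A.2 with $\theta=(1+\delta)^2<\sqrt2$. Then $F_n=\{D(\hat P,P)>\hat\epsilon\}$, and letting $\delta\to0$ gives the lower bound in Theorem 3.2.

Part 1 of the corollary follows from the triangle inequality for $W$. In part 2, a constant $l$ is trivial. Otherwise, $Pl>\hat V_{\hat\epsilon}(l)$ implies both $F_n$ and $\hat Pu^*<0$, so the second claim of Proposition A.2 applies.

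With two contexts, $D(Q,Q')$ is a fixed multiple of $|(Q-Q')u^*|$. Coverage is then the event $|G_0|\le2\max_{b\ge1}|G_b|$, whose probability tends to $c_B$. Moreover, $Pl>\hat V_{\hat\epsilon}(l)$ is equivalent to $G_0<-2\max_{b\ge1}|G_b|$. Applying this to $l$ and $-l$ proves both sharpness claims in the corollary. ∎

## B Proofs for General Context Distributions

### B.1 Proof of Theorem 4.1

For each $n$, choose $(\mathcal X,P)$ within $1/n$ of the infimum, and set $e_n=s_n\Delta^p/n$. Every quantile $\rho$ of $\max\{R_1,e_n\}$ is at least $e_n$, so $\omega_n(\rho)\le1/s_n$. Apply Proposition A.2 with $\theta=1$ and a smaller $\delta$. ∎

### B.2 Proof of Proposition 4.2

On two points with masses $n^{-2}$ and $1-n^{-2}$, we have $\hat\epsilon=0<D(\hat P,P)$ with probability tending to one. This proves the first claim.

For the second, by scaling we may take $\Delta=\sqrt2$. Let $\mathcal X$ consist of the origin and the standard basis vectors $v_1,\dots,v_k$ of $\mathbb R^k$, where $k=n^3$. Put $P(0)=1/2$ and $P(v_j)=1/(2k)$. Squared distance on $\mathcal X$ is the path metric of a star, so $D(Q,Q')=\sum_j|Q(v_j)-Q'(v_j)|$.

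Let $S\sim\mathrm{Bin}(n,1/2)$ count the nonzero observations. With probability tending to one they are distinct, and then
$$\hat\epsilon=\frac{2S}n,\qquad D(\hat P,P)=\frac Sn+\frac12-\frac Sk .$$
The floor is inactive with probability tending to one. The coverage is thus $\mathbb P(S/n+S/k\ge1/2)+o(1)$, which tends to $1/2$. ∎

### B.3 Proof of Theorem 4.3

*Part 1.* A point mass is trivial. Otherwise, choose a bounded $1$-Lipschitz function $\psi$ of positive variance. Since $R_1^{1/p}\ge|(\hat P^+-\hat P^-)\psi|$, the central limit theorem gives
$$\lim_{t\downarrow0}\limsup_n\mathbb P(R_1\le tn^{-p/2})=0.\tag{B.1}$$
Hence each fixed quantile $\rho$ of $R_1$ eventually satisfies $n\rho\ge cn^{1-p/2}$ for some $c>0$.

Suppose $q=\infty$, and take $\mathcal X=\operatorname{supp}P$. Since $p\le2$, we have $n\rho\ge c$. For $t>0$, the set $\{u\in\mathcal L:\|u\|_\infty\ge t\}$ is compact by the Arzelà–Ascoli theorem. On it $\|u\|_2$ is positive, and thus bounded away from zero. It follows that $\limsup\omega_n(\rho)\le t/c$ for every $t$. Proposition A.2 applies with $\theta=1$ and $e_n=0$.

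Suppose $q<\infty$. By dominated convergence and a diagonal argument, there are $t_n=o(n^{1/q})$ such that
$$nt_n^{-q}\,\mathbb E\big[|X|^q\mathbf 1\{|X|>t_n\}\big]\to0 .$$
Let $P_n$ be the law of $X\mathbf 1\{|X|\le t_n\}$. The truncated and original samples agree with probability tending to one, so (B.1) also holds under $P_n$. The hypothesis $p/q\le1-p/2$ gives $t_n^p=o(n^{1-p/2})$. Therefore, under $P_n$,
$$\omega_n(\rho)\le\frac{(2t_n)^p}{cn^{1-p/2}}\to0,$$
and Proposition A.2 applies to $P_n$. Finally,
$$D(P_n,P)\le t_n^{p-q}\,\mathbb E\big[|X|^q\mathbf 1\{|X|>t_n\}\big]=o(t_n^p/n)=o(n^{-p/2}).$$
By (B.1), this is negligible relative to $\hat\epsilon$ in probability. The triangle inequality for $W$ completes the proof, since $\delta$ is arbitrary.

*Part 2.* Place intervals $U_0=[0,1],U_1,U_2,\dots$ end to end, with lengths $\ell_j$. Let $P$ be proportional to $\sum_{j\ge0}w_j\,\mathrm{Unif}(U_j)$, where $w_0=1$ and $w_j=1/(jn_j)$. The positive even integers $n_j$, with $n_{j+1}\ge2n_j$, will be chosen inductively. The total weight lies in $[1,2]$. For $j\ge1$, set
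$$\ell_j=2^{-j}\ \text{ if }p>2,\qquad \ell_j=(2^{-j}n_j)^{1/q}\ \text{ if }p\le2 .$$
In the second case the hypothesis forces $q<\infty$.

Let $Q_j$ be $P$ conditioned on $U_0\cup\dots\cup U_{j-1}$. It depends only on the earlier choices. Its density is bounded below on an interval, so its quantile function is Lipschitz. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\mathbb ER_1\le C_jn^{-p/2}$ for samples from $Q_j$.

In both cases, $\ell_j^pn_j^{p/2-1}\to\infty$ as $n_j\to\infty$. Choose $n_j$ so that this quantity is at least $j^3C_j$. If $p\le2$, require also $\ell_j\ge\sum_{i<j}\ell_i$. Then $P$ has bounded support when $p>2$. When $p\le2$,
$$\mathbb E|X|^q\le1+\sum_{j\ge1}w_j(2\ell_j)^q<\infty.$$

Take $n=n_j$. With probability at least $1-2/j$, all observations fall in $U_0\cup\dots\cup U_{j-1}$, and conditionally they form a sample from $Q_j$. The mass in the right half of $U_j$ must then travel at least $\ell_j/2$, so
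$$D(\hat P,P)\ge\tfrac14w_j(\ell_j/2)^p\ge2^{-p-2}j^2C_jn_j^{-p/2}.$$
By Markov's inequality, $\hat\epsilon\le jBC_jn_j^{-p/2}$ with conditional probability at least $1-1/j$. The coverage therefore tends to zero along $(n_j)$. ∎

## C Proofs of Supporting Lemmas

### C.1 Rescaled potentials and the proof of Lemma 2.2

For $t\ge1$, put $Q_t=t^{-1}Q+(1-t^{-1})P$. Convexity gives
$$W(Q,Q_t)\le(1-t^{-1})^{1/p}W(Q,P).\tag{C.1}$$
Define $\chi(t)=\big(1-(1-t^{-1})^{1/p}\big)^{-p}$ for $t\ge1$, and $\chi(t)=t$ for $0\le t\le1$. This function is continuous and increasing. By (C.1) and the triangle inequality,
$$D(Q,P)\le\chi(t)D(Q_t,P)\qquad(t\ge1).\tag{C.2}$$

*Proof of Lemma 2.2.* Given the first half-sample, the mean of $\hat P$ is $(\hat P^++P)/2$. The triangle inequality, (C.2) and Jensen's inequality give
$$\mathbb ER_1\le2^p\,\mathbb ED(\hat P^+,P)\le2^p\chi(2)\,\mathbb ED\big(\tfrac12(\hat P^++P),P\big)\le2^p\chi(2)\,\mathbb ED(\hat P,P).$$
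Now use $\hat\epsilon\le\sum_bR_b$. ∎

Return to the compact setting of Appendix A.1. In Kantorovich duality it suffices to use potentials that are $d^p$-transforms of each other. These have oscillation at most $\Delta^p$ and are $p\Delta^{p-1}$-Lipschitz. Centering them gives
$$D(Q,Q')=\sup_{(u,v,a)}\,(Qu-Q'v-a),$$
where $u,v\in\mathcal L$ and $u(x)-v(y)-a\le d(x,y)^p$ for all $x,y$. Taking $x=y$ shows that $u-v\le a$, and integrating shows that $a\ge0$.

For $\rho>0$, let $\mathcal H$ be the set of pairs $(f,g)=(u,v)/(a+\rho)$ arising from these triples, and define
$$N(Q,Q')=\sup_{(f,g)\in\mathcal H}(Qf-Q'g).$$
The class $\mathcal H$ is separable in the uniform norm and contains $(0,0)$. It is invariant under $(f,g)\mapsto(-g,-f)$, so $N$ is symmetric. For each pair, $f-g$ is centered and at most $1$. Consequently,
$$P|f-g|\le2,\qquad\|f-g\|_2^2\le2\|f-g\|_\infty.\tag{C.3}$$
These bounds will let us identify the two potentials on the scale of the central limit theorem.

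**Lemma C.1.** The following hold.

1. If $t\ge1$ and $D(Q,Q')\le t\rho$, then $N(Q,Q')\le t$.
2. If $t\ge0$ and $N(Q,P)\le t$, then $D(Q,P)\le\chi(t)\rho$.
3. If $s\ge0$ and $N(Q,Q')\le1+s$, then $W(Q,Q')\le\rho^{1/p}+s^{1/p}\big(W(Q,P)+W(Q',P)\big)$.

*Proof.* Part 1 follows from $a+t\rho\le t(a+\rho)$. For $t\le1$, part 2 follows from $t(a+\rho)-a\le t\rho$. If $t\ge1$ and $N(Q,Q')\le t$, then $N(Q_t,Q'_t)\le1$, and so $D(Q_t,Q_t')\le\rho$. Now (C.2) gives the rest of part 2, and (C.1) with $t=1+s$ gives part 3. ∎

### C.2 Symmetrization

For a nonempty $\mathcal C\subseteq\mathcal H$, let $\beta(\mathcal C)=\mathbb E\sup_{\mathcal C}(\hat P^+f-\hat P^-g)$. The strict gain in the second part below is what removes the inflation in Theorem 3.2.

**Lemma C.2.** We always have
$$\mathbb E\sup_{\mathcal C}\hat Pf\le\mathbb E\sup_{\mathcal C}\hat P^+f\le\beta(\mathcal C).$$
Under Assumption 3.1, uniformly in $\rho$ and $\mathcal C$,
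$$\mathbb E\sup_{\mathcal C}\hat Pf\le\big(2^{-1/2}+o(1)\big)\beta(\mathcal C)+o(1).$$

*Proof.* The first claim follows from $\hat P=(\hat P^++\hat P^-)/2$ and Jensen's inequality.

For the second, let $n_x$ be the count of $x$ in a sample of size $k\ge n/4$. Bernstein's inequality and Assumption 3.1 give
$$\mathbb E\max_x\Big|\frac{n_x}{kP(x)}-1\Big|\to0.\tag{C.4}$$
Let $\mathcal F$ be the set of first components of $\mathcal C$. With $(X_i')$ an independent sample from $P$, put
$$w(j,k)=\mathbb E\sup_{f\in\mathcal F}\Big(\sum_{i\le j}f(X_i)-\sum_{i\le k}f(X_i')\Big).$$
By (C.3) and (C.4), $\mathbb E\sup_{\mathcal C}|(\hat P^--P)(f-g)|\to0$. Hence $\beta(\mathcal C)=(2/n)\,w(n/2,n/2)+o(1)$. Jensen's inequality gives $\mathbb E\sup_{\mathcal C}\hat Pf\le w(n,n)/n$. It therefore suffices to show, for $k\in\{n/2,n\}$, that
$$w(k,k)=(1+o(1))\sqrt{2k}\,\gamma,\qquad\gamma=\mathbb E\sup_{f\in\mathcal F}\sum_x\sqrt{P(x)}\,Z_xf(x),\tag{C.5}$$
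where the $Z_x$ are independent standard normal variables. Subtracting a fixed element of $\mathcal F$ changes neither side, so assume $0\in\mathcal F$.

Let $r(k)=\mathbb E\sup_{\mathcal F}\sum_{i\le k}\varepsilon_if(X_i)$, with independent uniform signs and $k\ge n/4$. Given the counts, the sum equals $\sum_xS_xf(x)$, where the $S_x$ are independent sums of $n_x$ signs. Tusnády's lemma (Bretagnolle and Massart, 1989) states that the quantile coupling satisfies
$$S_x=\sqrt{n_x}\,Z_x+\zeta_x,\qquad|\zeta_x|\le2+Z_x^2/4 .$$
Here $\zeta_x$ is almost surely an odd function of $Z_x$.

The functional $\Lambda(y)=\mathbb E_\varepsilon\sup_{\mathcal F}\sum_x\varepsilon_xy_xf(x)$ is sublinear and even in each coordinate. It is thus nondecreasing in each $|y_x|$. Together with (C.4), this shows that the Gaussian term has expected supremum $(1+o(1))\sqrt k\,\gamma$.

To bound the error term, put $Y=\sup_{\mathcal F}\sum_xZ_xf(x)\ge0$. Monotonicity gives $\mathbb EY\le\gamma/\sqrt\mu$. The Gaussian Poincaré inequality and $0\in\mathcal F$ give
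$$\operatorname{Var}Y\le\sup_{\mathcal F}\sum_xf(x)^2\le2\pi(\mathbb EY)^2.$$
Also $\Lambda(\mathbf 1)\le\sqrt{\pi/2}\,\mathbb EY$ by Jensen's inequality. Conditioning on the $|Z_x|$ and then applying Cauchy–Schwarz yields
$$\mathbb E\sup_{\mathcal F}\Big(\pm\sum_x\zeta_xf(x)\Big)\le2\Lambda(\mathbf 1)+\tfrac14\mathbb E\big[Y\max_x|Z_x|\big]\le C\gamma\sqrt{\frac{\log|\mathcal X|}{\mu}} .$$
Hence $r(k)=(1+o(1))\sqrt k\,\gamma$.

Finally, $r(k)=\mathbb E\,w(S,k-S)$ with $S\sim\mathrm{Bin}(k,1/2)$. The function $w$ is nonnegative, nondecreasing in each argument, and satisfies $w(2k,2k)\le2w(k,k)$. For fixed $t\in(0,1/4)$, the law of large numbers for $S$ therefore gives
$$r\big(\lfloor2(1-t)k\rfloor\big)\le(1+o(1))\,w(k,k),\qquad r\big(\lceil2(1+t)k\rceil\big)\ge(1-o(1))\,w(k,k).$$
Letting $t\to0$ proves (C.5). ∎

### C.3 Proof of Lemma A.1

We use the following published results.

*Concentration* (Klein and Rio, 2005, Theorems 1.1 and 1.2). Let $S=\sup_h\sum_ih_i(X_i)$ over a countable class, where the summands are centered and bounded by $b_0$ in absolute value. If $V=\sup_h\operatorname{Var}\sum_ih_i(X_i)$, then
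$$\mathbb P(|S-\mathbb ES|\ge x)\le2\exp\Big(-\frac{x^2}{2V+4b_0\mathbb ES+3b_0x}\Big).\tag{C.6}$$

*Gaussian width* (Talagrand, 2021, Chapter 2). For a finite subset $T$ of a Hilbert space, let $\mathrm w(T)$ be the expected maximum of the isonormal Gaussian process on $T$. Sudakov's minoration gives $\mathrm w(T)\ge c\eta\sqrt{\log|T|}$ when $T$ is $\eta$-separated. The majorizing measure theorem gives sets $T_k\subseteq T$ with $|T_k|\le2^{2^k}$ and
$$\sup_{t\in T}\sum_{k\ge1}2^{k/2}\operatorname{dist}(t,T_k)\le C\,\mathrm w(T).\tag{C.7}$$
The constants $c,C$ are universal.

**Step 1: bounds on the rescaled potentials.** For $(f,g)\in\mathcal H$, write
$$\sigma=\max\{\|f\|_2,\|g\|_2\}/\sqrt n,\qquad\kappa=\max\{\|f\|_\infty,\|g\|_\infty\}/n .$$
By (A.2) and (C.3),
$$\kappa\le\omega_n(\rho)(1+\sigma),\qquad\|f-g\|_2^2/n\le4\kappa.\tag{C.8}$$

Suppose that $\sigma\to\infty$ for some choice of pairs along a subsequence. Then $\kappa=o(\sigma)$ and $\|f-g\|_2/\sqrt n=o(\sigma)$. By (A.1), $(\hat P^+-\hat P^-)f/\sigma\Rightarrow\mathcal N(0,4)$. On the event $R_1\le A\rho$, however, Lemma C.1(1) and the symmetry of $N$ give
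$$|(\hat P^+-\hat P^-)f|\le A+|\hat P^+(f-g)|+|\hat P^-(f-g)|.$$
The right side divided by $\sigma$ tends to zero in probability. This is impossible, since the event has probability bounded away from zero.

Thus, uniformly over $\mathcal H$,
$$\sigma=O(1),\qquad\kappa=o(1),\qquad\|f-g\|_2=o(\sqrt n).\tag{C.9}$$
Apply (C.6) to $S=N(\hat P^+,\hat P^-)$, for which $V=O(1)$ and $b_0=o(1)$. If $\mathbb ES\to\infty$ along a subsequence, the choice $x=\mathbb ES/2$ gives $\mathbb P(S\le A)\to0$. This is again a contradiction. Hence there is a constant $M\ge1$ with $\beta(\mathcal H)\le M$ for all large $n$.

**Step 2: a cover of bounded size.** Fix $J_0$ and choose any $J_0$ pairs $(f_j,g_j)\in\mathcal H$ for each $n$. By (C.9), every subsequence has a further subsequence along which $(f_j)_j$ is regular. The variables $\hat Pf_j$ have bounded second moments, so their expected maximum converges to that of the Gaussian limit. The width of $\{f_j/\sqrt n\}\subset L^2(P)$ has the same limit, which is at most $M$ by Lemma C.2. Therefore, for large $n$, every subset of
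$$\mathcal T=\{f/\sqrt n:(f,g)\in\mathcal H\}$$
with at most $J_0$ points has width at most $M+1$.

Given $\eta>0$, choose an integer $k_0\ge2C(M+1)/\eta$ and put $\eta_0=\eta2^{-k_0/2}/2$. Choose $J_0$ with $c\eta_0\sqrt{\log J_0}>M+1$. For large $n$, Sudakov's minoration shows that a maximal $\eta_0$-separated set $T\subseteq\mathcal T$ has fewer than $J_0$ points. It is an $\eta_0$-net of width at most $M+1$.

By (C.7), each $t\in T$ satisfies $\operatorname{dist}(t,T_k)\le\eta2^{-k/2}/2$ for some $1\le k\le k_0$. Hence $\mathcal H$ is covered by the sets
$$\mathcal C_j=\big\{(f,g)\in\mathcal H:\|f-f_j\|_2\le\eta2^{-k/2}\sqrt n\big\},$$
with one index $j$ for each $k\le k_0$ and each point $f_j/\sqrt n\in T_k$. Pass to a subsequence on which the number of sets is constant, $\mathbf u=(f_j)_j$ is regular, and $\beta(\mathcal C_j)\to\beta_j\in[0,M]$.

**Step 3: replacing each residual by its mean.** Put
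$$S_j=\sup_{\mathcal C_j}\big[\hat P^+(f-f_j)-\hat P^-(g-f_j)\big],\qquad S_j'=\sup_{\mathcal C_j}\hat P(f-f_j).$$
Then
$$N(\hat P^+,\hat P^-)=\max_j(2G_{1j}+S_j),\qquad N(\hat P,P)=\max_j(G_{0j}+S_j').$$
We have $\mathbb ES_j\to\beta_j$. Lemma C.2 gives $\theta\,\mathbb ES_j'\le\beta_j+o(1)$.

For a set at scale $k$, (C.9) shows that both suprema have $V\le4\eta^22^{-k}+o(1)$ and $b_0=o(1)$. Their means are at most $M$. Consider all the $S_j'$, together with the versions of $S_j$ for all $B$ splits and both orders of the halves. Fix $\xi>0$. By (C.6), the probability that one of these deviates from its mean by more than $\xi/2$ has limit superior at most
$$2(2B+1)\sum_{k\ge1}2^{2^k}\exp\Big(-\frac{\xi^22^k}{32\eta^2}\Big).$$
Choose $\eta$ so that this is less than $\tau/2$.

Outside that event and for large $n$, the value $N(\hat P_b^+,\hat P_b^-)$ is within $\xi$ of $\max_j(2G_{bj}+\beta_j)$. Since $N$ is symmetric, it is also within $\xi$ of $\max_j(-2G_{bj}+\beta_j)$. With $\phi(z)=\max_j(|z_j|+\beta_j)$, we obtain
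$$\big|N(\hat P_b^+,\hat P_b^-)-\phi(2G_b)\big|\le\xi,\qquad\theta N(\hat P,P)\le\phi(\theta G_0)+\xi.\tag{C.10}$$

**Step 4: returning to transport costs.** Choose $s\in[1+\xi,1+2\xi]$ different from every $\beta_j$. Then $K=\{\phi\le s\}$ is a box.

By Lemma C.2, $\mathbb EN(\hat P_b^\pm,P)\le M$. Markov's inequality and Lemma C.1(2) show that, with probability at least $1-\tau/2$, all $2B$ halves satisfy
$$D(\hat P_b^\pm,P)\le M'\rho,\qquad M'=\chi(4BM/\tau).$$
On the intersection of this event with (C.10), Lemma C.1 gives three implications.

- If $R_b\le\rho$, then $N(\hat P_b^+,\hat P_b^-)\le1$, so $2G_b\in K$.
- If $2G_b\in K$, then $N(\hat P_b^+,\hat P_b^-)\le1+3\xi$, so $R_b\le\big(1+2(3\xi M')^{1/p}\big)^p\rho$.
- If $\theta G_0\in K$, then $N(\hat P,P)\le(1+3\xi)/\theta$, so $\theta D(\hat P,P)\le\theta\chi\big((1+3\xi)/\theta\big)\rho$.

Both factors multiplying $\rho$ tend to $1$ as $\xi\to0$, and $M'$ depends on neither $\xi$ nor $\eta$. We may therefore first choose $\xi$ so that both factors are below $1+\delta$, and then choose $\eta$ as in Step 3. This proves the lemma. ∎
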